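\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Sat}{Sat}

\title{The Complexity of Learning Upward-Closed Sets\\ of Nested Words and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The generalized Valk-Jantzen lemma computes the basis of an upward-closed set
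  from an oracle that tells which ideals meet it. We classify the cost of this
  computation for all the well quasi-orders built from finite orders by sums,
  products, words and ranked trees. Cost is measured against the size $N$ of the
  set's border, which every learner has to write down. Polynomially many queries
  always suffice. The time needed is polynomial for vectors. For words, over
  infinite alphabets and at any depth of nesting, it is at most
  $N^{O(\log^2 N)}$, and not polynomial under the exponential time hypothesis.
  For trees the problem is NP-hard, already for unlabelled binary trees.

  The algorithm for words rests on an Angluin-style procedure that, given two
  disjoint nondeterministic automata, either finds a word rejected by both or
  separates them by a weighted automaton of quasi-polynomial size.
\end{abstract}

\section{Introduction}

\paragraph*{The generalized Valk-Jantzen lemma}

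In 1985, Valk and Jantzen showed how to compute the minimal elements of an
upward-closed subset of $\NN^k$ by asking which boxes, bounded or not, it meets
\cite{VJ85}. Goubault-Larrecq later found the principle behind this result.
Let $(X,\le)$ be a well quasi-order (WQO), and write $\up S$ and $\down S$ for
the upward and downward closures of $S\subseteq X$. An \emph{ideal} is a
non-empty, downward-closed, directed subset of $X$. An ideal contained in a
finite union of downward-closed sets is contained in one of them. Every
downward-closed set is the union of the finitely many maximal ideals it
contains, which we call its \emph{components} \cite[\S2]{GHKKS20}. The
\emph{basis} of an upward-closed set is its finite set of minimal elements.

\begin{theorem}[generalized Valk-Jantzen lemma \cite{G09}]
  Let $X$ be a WQO with effective ideals and effective complements, and let
  $U\subseteq X$ be upward-closed. The basis of $U$ is computable from an oracle
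  that answers the queries ``does the ideal $P$ meet $U$?''.
\end{theorem}

We call an algorithm that performs this task a \emph{learner}.
Aristote \cite{A25} recently obtained a learner for words over a finite alphabet
from Angluin's $L^*$ algorithm \cite{A87}. He points out that neither his
learner nor Goubault-Larrecq's runs in polynomial time, and he asks whether
active learning of automata can also handle words over infinite alphabets, and
trees. We study both cases from the point of view of efficiency, and find that
they behave in opposite ways.

\paragraph*{Borders and dualization}

The \emph{border} of $U$ consists of the basis of $U$ and the components of
$X\setminus U$. Let $N$ be its total size. This is the right yardstick, because
\emph{every learner takes time at least $N$ on every $U$}. Indeed, it has to
output the basis. Moreover the ideals for which it received a negative answer
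must cover $X\setminus U$: if they missed some $x$, then $U\cup\up x$ would be
consistent with all the answers. Hence every component has been submitted as a
query.

The computational core of learning is to decide whether a partial border is
complete.

\begin{definition}[dualization]
  An instance of \emph{dualization} over $X$ is a finite set $B\subseteq X$ and
  a finite set $\cP$ of ideals, none of which meets $B$. The task is to find a
  \emph{witness}, that is an element outside $\up B\cup\bigcup\cP$, or to report
  that there is none.
\end{definition}

Over Boolean cubes this is the hypergraph transversal problem. It is
polynomially equivalent to learning \cite{BI95,GK99}, and Fredman and Khachiyan
solved it in quasi-polynomial time \cite{FK96}. Their result has been extended
to products of chains \cite{BEGKM02}, to products of certain forests and
semilattices \cite{E09}, and to distributive lattices \cite{E22}. Dualization
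is NP-hard over lattices that are given succinctly as part of the input
\cite{BK17,DN20}. For words, the known lower bounds count only one side of the
border. Maximal common subwords cannot be listed in output-polynomial time
unless $\mathrm P=\mathrm{NP}$ \cite{BCKKP25} (see \cite{KKO26} for related
problems on trees), and learning from membership queries can require a number
of queries exponential in the size of the basis \cite{MSZ26}.

\paragraph*{Data types}

We consider the WQOs, called \emph{types}, generated by the grammar
\[ X ::= \Sigma \mid X+X \mid X\times X \mid X^* \mid
  \mathcal T\bigl((X_k)_{k\in\kappa}\bigr). \]
Here $\Sigma$ is a non-empty finite partial order (a finite quasi-order can be
replaced by its quotient), sums are disjoint, and products are ordered
component-wise. In $X^*$ we have $u\le v$ when $u$ can be obtained from $v$ by
deleting and lowering letters. In the last clause, $\kappa$ is a finite set of
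arities that contains $0$ and some $k\ge2$. The elements are the trees
$a(t_1,\dots,t_k)$ with $k\in\kappa$ and $a\in X_k$, ordered by homeomorphic
embedding: $s\le a(t_1,\dots,t_k)$ when $s\le t_i$ for some $i$, or when
$s=a'(s_1,\dots,s_k)$ with $a'\le a$ and $s_i\le t_i$ for all $i$.

A \emph{word type} is a type that does not use $\mathcal T$. A \emph{vector
  type} is a word type in which $^*$ is only applied to one-element types. Thus
$\NN=\{\bullet\}^*$, written in unary, and $\Sigma\times\NN^k$ are vector
types, while $(\NN^k)^*$ and $((\Sigma^*\times\NN)^*)^*$ are word types over
infinite alphabets. We write ETH for the exponential time hypothesis.

\begin{theorem}[classification]\label{thm:main}
  Fix a type $X$. If computation is free, the upward-closed subsets of $X$ can
  be learned with $N^{O(1)}$ queries. As for time:
  \begin{enumerate}
  \item If $X$ is a vector type, some learner runs in time $N^{O(1)}$.
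  \item If $X$ is any other word type, some learner runs in time
    $N^{O(\log^2N)}$ and asks $N^{O(1)}$ queries. Under ETH, none runs in time
    $N^{O(1)}$.
  \item If $X$ is not a word type, no learner runs in time $N^{O(1)}$ unless
    $\mathrm P=\mathrm{NP}$. Under ETH, there is an $\eta>0$ such that none
    runs in time $O(2^{N^\eta})$.
  \end{enumerate}
\end{theorem}

\paragraph*{Structure and contributions}

Section~\ref{sec:ideals} describes the ideals of each type. As a first
contribution, Section~\ref{sec:queries} proves the bound on queries, trees
included. The second contribution is the learner for word types. We show in
Section~\ref{sec:separator} how to learn a separator of two automata, use this
separator in Section~\ref{sec:dual} to solve dualization, and derive the learner
in Section~\ref{sec:learner}. As a third contribution,
Section~\ref{sec:lower} shows that dualization is NP-hard over one fixed order,
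that of binary trees, and completes the proof of Theorem~\ref{thm:main}.

\section{Ideals of data types}\label{sec:ideals}

Throughout, the type is fixed. Implicit constants and degrees of polynomials may
depend on it, and size parameters are at least $2$. We write
$\Av(S)=X\setminus\up S$. A downward-closed set lies in $\Av(S)$ exactly when it
is disjoint from $S$, in which case we say that it \emph{avoids} $S$.

The following descriptions are standard \cite{FG20,GHKKS20}. The ideals of
$\Sigma$ are the sets $\down a$, those of a sum are the ideals of its summands,
and those of a product are the products of ideals. The ideals of $X^*$ are the
\emph{$*$-products}, that is the concatenations of \emph{atoms}. An atom is
either \emph{optional}, of the form $J^?=J\cup\{\eps\}$ for an ideal $J$ of $X$,
or a \emph{loop} $\Gamma^*$ for a non-empty finite union $\Gamma$ of ideals of
$X$. We call $J$ or $\Gamma$ its \emph{letter set}. Loops over the empty set are
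tacitly omitted. For a word $p$, the quotient $p^{-1}P=\{v\mid pv\in P\}$ of a
$*$-product $P$ is empty or is given by a suffix of $P$.

\begin{lemma}[{inclusion test \cite[\S4.4]{GHKKS20}}]\label{lem:incl}
  We have $\alpha_1\cdots\alpha_m\subseteq\beta_1\cdots\beta_n$ if and only if
  there is an \emph{inclusion map}: a non-decreasing $\varphi$ such that
  $\alpha_i\subseteq\beta_{\varphi(i)}$ for all $i$, and such that every
  optional atom $\beta_j$ has at most one preimage.
\end{lemma}

In a word type, inclusion of ideals is therefore decidable in polynomial time.
We can thus \emph{reduce} an expression, by dropping at every level the atoms
and the members of unions that are redundant. An inclusion map from a reduced
$*$-product to itself is surjective, so it is the identity. It follows that
\emph{strictly enlarging one atom of a reduced $*$-product strictly enlarges the
ideal}. It also follows that two reduced expressions for the same ideal have
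the same atoms, so that reduced expressions have minimum size.

We describe an ideal of trees by a regular grammar in which every non-terminal
generates an ideal. Productions have the form $P\to J(P_1,\dots,P_k)$, with $J$
an ideal of $X_k$. Every ideal $P$ has such a grammar. Indeed, the set
$\{(a,t_1,\dots,t_k)\mid a(t_1,\dots,t_k)\in P\}$ is a finite union of products
of ideals $J\times P_1\times\dots\times P_k$, with $P_i\subseteq P$. Repeating
this for the $P_i\ne P$ produces finitely many ideals, because inclusion of
downward-closed sets is well-founded. The \emph{size} of an ideal is that of its
smallest description.

The \emph{compressed size} of an element is its size when trees are stored as
directed acyclic graphs. For word types it is the ordinary size. The ideal
$\down x$ has size polynomial in the compressed size of $x$, and it meets $U$
exactly when $x\in U$. A learner can therefore ask membership queries.

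\begin{lemma}[generic elements]\label{lem:generic}
  For every ideal $P$ and every $n$, some $g(P)\in P$ lies above all the
  elements of $P$ of size at most $n$, and has compressed size polynomial in $n$
  and the size of $P$. For word types, it is computable in polynomial time.
\end{lemma}

\begin{proof}
  We use induction on the type. Finite orders, sums and products are immediate.
  In a $*$-product, replace $J^?$ by $g(J)$, and $(J_1\cup\dots\cup J_r)^*$ by
  $(g(J_1)\cdots g(J_r))^n$.

  For trees, treat the ideals of the grammar in order of inclusion. In a
  production $P\to J(P_1,\dots,P_k)$, call the $i$-th argument \emph{recursive}
  if $P_i=P$ as sets. The production defines a monotone map
  $\pi(t)=g(J)(s_1,\dots,s_k)$ from $P$ to $P$, where $s_i=t$ for recursive
  arguments and $s_i=g(P_i)$ for the others.

  Suppose first that some production has two recursive arguments. It gives an
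  upper bound in $P$ of any two trees of $P$ at the cost of one new node. Let
  $t_0$ be the value of a production without arguments, and let $t_{h+1}$ be an
  upper bound of all the $\pi(t_h)$. By induction, $t_h$ is above every tree of
  $P$ of size at most $n$ whose branches have at most $h$ nodes. Take
  $g(P)=t_n$.

  Otherwise, every tree of $P$ is obtained from a production $\rho$ with no
  recursive argument by applying productions with exactly one. Let $P_\rho$ be
  the set of trees obtained in this way from $\rho$. As $P$ is an ideal,
  $P=\down P_\rho$ for some $\rho$. Let $t$ be the constant value of the map of
  $\rho$, and let $\Pi$ be the composite of the maps of all productions with a
  recursive argument. We claim that if $x\le y\in P_\rho$, where $x$ has size at
  most $n$ and has $j$ nodes, then $x\le\Pi^j(t)$. Argue by induction on the
  derivation of $y$. If $y$ comes directly from $\rho$, then $x\le t$. If $x$
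  embeds in the recursive argument of $y$, use the induction hypothesis. If it
  embeds in another argument, then $x\le\Pi(t)$. If it embeds root to root, then
  $x\le\pi(\Pi^{j-1}(t))\le\Pi^j(t)$. So $g(P)=\Pi^n(t)$ works.

  In both cases we created $O(n)$ nodes per production.
\end{proof}

\begin{lemma}[minimization]\label{lem:min}
  Given an element $g$ of an upward-closed set $U$ and a membership oracle for
  $U$, one can compute a minimal element $x\le g$ of $U$ in time polynomial in
  the compressed size of $g$ and the size of $x$.
\end{lemma}

\begin{proof}
  To minimize a part of $g$ means to run the procedure recursively, for the set
  of values that can replace this part while keeping $g$ in $U$. In a finite
  order, try all values. In a sum, stay in the summand. In a pair, minimize the
  coordinates in turn. In a word, delete letters as long as the word stays in
  $U$, then minimize the remaining letters in turn. In a tree, move to a child
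  as long as some child is in $U$, then minimize the label and the children in
  turn. A decrease that leaves $U$ still does so after other parts have been
  decreased, so the result $x$ is minimal. Each call outputs a part of $x$, so
  there are $O(|x|)$ calls, and each does a polynomial amount of work.
\end{proof}

\section{Polynomially many queries}\label{sec:queries}

We first disregard time. The proof uses the classical halving strategy, see
e.g.\ \cite{HPRW96}. The point is to show that a useful query always exists.

\begin{theorem}\label{thm:queries}
  For every type, there is a strategy that identifies $U$ with $N^{O(1)}$
  queries, each of size $N^{O(1)}$.
\end{theorem}

\begin{proof}
  For $n=2,4,8,\dots$, let $V$ be the set of upward-closed sets of border size
  at most $n$ that agree with the answers received so far. Each is determined by
  its basis, so $|V|\le2^{O(n)}$.

  If $U'\in V$ meets an ideal $P$ of size at most $n$, then $P$ contains a
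  minimal element of $U'$, so $g(P)\in U'$. Lemma~\ref{lem:min} then finds a
  minimal element of $U'$ in $P$. Let $q=n^{O(1)}$ bound the number and the size
  of the queries of this search, including the query $P$. Put $\theta=1/(10nq)$.
  Call a query of size at most $q$ \emph{balanced} if each answer is given by at
  least $\theta|V|$ members of $V$. We claim that if $V$ is non-empty and no
  query is balanced, then $|V|=1$.

  Call an ideal $P$ of size at most $n$ \emph{positive} if it meets most members
  of $V$. For such a $P$, run the search and give the majority answer to every
  query. The first $q$ answers are correct for all but a fraction $q\theta$ of
  $V$. So the search stops, with an element $x_P\in P$ that is minimal in all
  but a fraction $q\theta$ of the members. Each member has at most $n$ minimal
  elements, hence there are at most $2n$ distinct elements $x_P$. Call a member
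  \emph{typical} if it contains all of them. At least $4/5$ of the members are
  typical.

  Let $U_0$ be minimal for inclusion among the typical members. No component $P$
  of $X\setminus U_0$ is positive, since otherwise $x_P\in P\cap U_0$. So all
  but a fraction $n\theta\le1/10$ of the members meet none of these components,
  that is, are contained in $U_0$. Thus at least $7/10$ of the members are equal
  to $U_0$, which proves the claim.

  The strategy asks balanced queries until $|V|\le1$, which takes $O(n/\theta)$
  queries. If a member is left, it tests whether this member is $U$ by querying
  its border. If $U$ is not found, it doubles $n$. It succeeds as soon as
  $n\ge N$.
\end{proof}

\section{Active learning of separators}\label{sec:separator}

The learner of \cite{A25} builds the minimal deterministic automaton of $U$.
That automaton is too large for our purpose.

\begin{remark}
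  Let $U\subseteq\{a,b\}^*$ consist of the words with more than $m+2$ letters
  $b$, and of the words $a^{x_0}b\cdots a^{x_m}b\,a^iba^j$ such that $i+j>m$, or
  $i+j=m$ and $x_i\ge1$. Its border has $O(m)$ members, each of size $O(m)$. Yet
  a deterministic automaton has to remember which $x_i$ are zero, which takes
  $2^{m+1}$ states.
\end{remark}

We use automata weighted in the field $\FF$ instead. An \emph{$\FF$-automaton}
$H$ of dimension $t$ over a finite alphabet consists of a row vector $\lambda$,
a $t\times t$ matrix $\mu(a)$ for each letter $a$, and a column vector $\gamma$.
It computes $H(a_1\cdots a_k)=\lambda\mu(a_1)\cdots\mu(a_k)\gamma$. By the usual
constructions, $1+H$ has dimension $t+1$, dimensions multiply under pointwise
product, and composing $H$ with a deterministic transducer with $s$ states gives
dimension $st$. The next lemma is folklore.

\begin{lemma}\label{lem:zero}
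  Given an $\FF$-automaton $H$ and a nondeterministic automaton (NFA), one can
  find in polynomial time an accepted word $w$ with $H(w)=1$, or report that
  there is none.
\end{lemma}

\begin{proof}
  For each state, consider the span of the vectors $\lambda\mu(w)$ such that $w$
  leads to that state. Compute bases of these spaces, made of such vectors, by
  following transitions until no dimension grows. The function $H$ vanishes on
  the language exactly when $\gamma$ annihilates the bases at the accepting
  states.
\end{proof}

\begin{theorem}[active learning of separators]\label{thm:sep}
  Let $L_0$ and $L_1$ be disjoint languages over a fixed alphabet, given by NFAs
  with $n$ states. In time $n^{O(\log n)}$ one can compute either a word outside
  $L_0\cup L_1$, or an $\FF$-automaton that is $0$ on $L_0$ and $1$ on $L_1$.
\end{theorem}

\begin{proof}
  Let $\chi$ be the partial function equal to $0$ on $L_0$ and to $1$ on $L_1$.
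  We run the weighted version of $L^*$ due to Beimel et al.\ \cite{BBBKV00} on
  $\chi$. Whenever it needs a value $\chi(w)$ that is undefined, we stop and
  return $w$. Since $\chi$ is partial, we go through the analysis.

  Maintain words $u_1,\dots,u_t$ and $v_1,\dots,v_t$, initially with $t=0$, such
  that the matrix $M=(\chi(u_iv_j))_{i,j}$ is invertible. Define the row
  $\rho(u)=(\chi(uv_j))_j\,M^{-1}$ and the column $\zeta(v)=(\chi(u_iv))_i$. The
  hypothesis $H$ has $\lambda=\rho(\eps)$ and $\gamma=\zeta(\eps)$, and the
  $i$-th row of $\mu(a)$ is $\rho(u_ia)$. Lemma~\ref{lem:zero} answers the
  equivalence query: either $H$ is a separator, or we get a word
  $w\in L_0\cup L_1$, of length polynomial in $n$ and $t$, with
  $H(w)\ne\chi(w)$.

  Consider the pair $(\eps,w)$, and the pairs $(u_ia,v)$ where $av$ is a suffix
  of $w$. Suppose that all these pairs $(u,v)$ satisfy
  $\chi(uv)=\rho(u)\zeta(v)$. Then $\zeta(av)=\mu(a)\zeta(v)$ for every suffix
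  $av$, and so $\chi(w)=\lambda\zeta(w)=H(w)$, which is false. Hence some pair
  has $\chi(uv)\ne\rho(u)\zeta(v)$. Adding it as $(u_{t+1},v_{t+1})$ keeps $M$
  invertible, as the Schur complement is non-zero.

  It remains to bound $t$. Each state of either NFA defines a constant submatrix
  of $M$, made of the rows that lead to the state and the columns accepted from
  it. These $2n$ submatrices cover $M$. By the theorem of Aho, Ullman and
  Yannakakis \cite{AUY83}, a Boolean matrix covered by $2n$ constant submatrices
  can be partitioned into $2^{O(\log^2n)}$ constant submatrices. Therefore
  $t=\operatorname{rank}M\le n^{O(\log n)}$.
\end{proof}

\section{Dualization by active learning of automata}\label{sec:dual}

In this section all types are word types. Our goal is the following.

\begin{theorem}\label{thm:dual}
  Over a word type, instances of dualization of size $N$ can be solved in time
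  $N^{O(\log^2N)}$.
\end{theorem}

We encode elements as strings over a finite alphabet. An element of $\Sigma$ is
one symbol, an element of a sum is preceded by a tag, a pair is encoded by
concatenation, and $x_1\cdots x_k\in X^*$ becomes
$\mathtt1x_1\cdots\mathtt1x_k\mathtt0$. The codes form a prefix-free regular
language, and we identify elements with their codes. Ideals and sets $\up b$
have NFAs of linear size.

Apply Theorem~\ref{thm:sep} with $L_1=\up B$, and with $L_0$ made of
$\bigcup\cP$ and the strings that are not codes. Unless this yields a witness,
we obtain a separator $H$ of dimension $N^{O(\log N)}$. We look for a witness
first where $H=1$, then where $H=0$. Both searches rely on a majority vote among
the known members of the border: disagreeing with the vote rules out a constant
fraction of those members. For the Boolean cube, this idea appears in the
algorithm of Boros and Makino \cite{BM09}. Here the orders are not lattices, and
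the separator is what lets us solve the constraints that accumulate.

\paragraph*{Missing minimal elements}

A \emph{test} for a family $(b_i)_{i\in I}$ of elements of $X$ consists of a
\emph{domain} $K\subseteq X$, given by an NFA, some \emph{reductions}, and a set
of \emph{eliminated} indices. A reduction is a map $m\colon K\to X$, computed by
a deterministic transducer, with $m(x)<x$ for all $x$. For every eliminated $i$
and every $x\in K$ with $b_i\le x$, we require that $b_i\le m(x)$ for some
reduction $m$.

\begin{lemma}\label{lem:tests}
  For every word type $X$ there is a $\delta>0$ with the following property.
  From a non-empty family $(b_i)_{i\in I}$, one can compute in polynomial time
  an element $z$ and tests whose domains cover $X\setminus\{z\}$. Each test has
  $O(1)$ reductions and eliminates at least $\delta|I|$ indices.
\end{lemma}

\begin{proof}
  In a finite order, let $z$ be the most frequent $b_i$. For $x\ne z$, take the
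  domain $\{x\}$ and all the constants $y<x$ as reductions. This eliminates the
  indices with $b_i=z$. In a sum, use induction in a summand that contains half
  of the family, and add the other summand as a domain without reductions. In a
  product, use induction in both coordinates, pair the two elements obtained,
  and let each test act on its own coordinate.

  Consider now $X^*$. For words $b$ and $p$, let $b/p$ be what remains of $b$
  after removing its longest prefix that is $\le p$. Then $b\le pv$ if and only
  if $b/p\le v$. Starting with $p=\eps$, repeat the following.

  If $b_i/p=\eps$ for at least half of the indices, stop with $z=p$. Add the
  domain $pXX^*$ with the constant reduction $p$, which eliminates these
  indices.

  Otherwise, let $I'$ be the set of indices with $b_i/p\ne\eps$, and write
  $b_i/p=h_ir_i$ with $h_i$ a letter. The domain $\{p\}$ eliminates $I'$ without
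  any reduction. Induction applied to $(h_i)_{i\in I'}$ gives a letter $T$ and
  tests over $X$. Turn a test with domain $K$ into one with domain $pKX^*$,
  whose reductions are $pxv\mapsto pv$ and the maps $pxv\mapsto p\,m(x)\,v$. It
  eliminates the same indices, because $h_ir_i\le xv$ implies that $h_ir_i\le v$
  or that $h_i\le x$ and $r_i\le v$. Among the words that start with $p$, only
  those of $pTX^*$ remain to be covered. If $T$ is above no $h_i$, take them as
  a last domain, with the reduction $pTv\mapsto pv$. This eliminates every
  index, and $z$ is arbitrary. If not, continue with $pT$. The total length of
  the $b_i/p$ has then decreased, so there are linearly many rounds.
\end{proof}

\begin{proposition}\label{prop:one}
  In time $N^{O(\log^2N)}$, one can find a witness or certify that $H$ is the
  characteristic function of $\up B$.
\end{proposition}

\begin{proof}
  Every $x\notin\up B$ with $H(x)=1$ is a witness, and we search for such an
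  $x$. Build a search tree whose nodes carry subfamilies of $B$, with all of $B$
  at the root. At a node with a non-empty family, apply Lemma~\ref{lem:tests}
  and check whether $z$ is a witness. Create one child for each test, carrying
  the members that the test does not eliminate. The tree has depth $O(\log N)$
  and polynomial degree.

  At a leaf, look for an $x$ in all the domains on the branch such that
  \[ H(x)\prod_m\bigl(1+H(m(x))\bigr)=1, \]
  where $m$ ranges over the $O(\log N)$ reductions on the branch. This product
  is an $\FF$-automaton of dimension $N^{O(\log^2N)}$, so Lemma~\ref{lem:zero}
  applies.

  A solution $x$ is not above any $b\in B$. Otherwise the test that eliminated
  $b$ would give $b\le m(x)$, hence $H(m(x))=1$. Conversely, let $x$ be minimal
  among the elements outside $\up B$ with $H(x)=1$. Then $H(y)=0$ for all $y<x$.
  Following tests whose domains contain $x$, we either meet $x$ as some $z$ or
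  reach a leaf where $x$ is a solution.
\end{proof}

\paragraph*{Missing components}

A witness now exists exactly when some component of $\Av(B)$ is not contained in
$\bigcup\cP$. The outcome of the vote will be an ideal of the following kind. It
generalizes the $*$-products that \cite{A25} reads off the increasing paths of
an automaton.

\begin{definition}[saturation]
  For a finite $E\subseteq X$ and $z\in X$, the ideal $\Sat_E(z)$ is defined by
  induction on the type. In a finite order it is $\down z$. In a sum it is
  computed in the summand of $z$, with the part of $E$ in that summand. In a
  product it is computed coordinate-wise, with the projections of $E$.

  For $E\subseteq X^*$, let $F$ consist of the letters of the words of $E$ and
  the minimal elements of $X$. Let $A(p)$ be the set of first letters of the
  words of $E/p=\{b/p\mid b\in E\}$, and let $\Gamma(p)=\Av(A(p))\subseteq X$.
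  For a word $p$ and a letter $T$, put
  \[ \Sat_E(\eps)=\Gamma(\eps)^*,\qquad
    \Sat_E(pT)=\Sat_E(p)\,\Sat_F(T)^?\,\Gamma(pT)^*. \]
\end{definition}

\begin{lemma}\label{lem:sat}
  We have $z\in\Sat_E(z)$ and $E\cap\Sat_E(z)=E\cap\down z$. Moreover, for
  $S\subseteq E\subseteq X^*$ and an ideal $Q$, the ideal $\Sat_E(p)\,Q$ avoids
  $S$ if and only if $Q$ avoids $S/p$.
\end{lemma}

\begin{proof}
  Only words need an argument. We show by induction on $p$ that a prefix of some
  $b\in E$ that lies in $\Sat_E(p)$ is $\le p$. Write this prefix as $uv$, where
  $v$ is the part read in the final loop $\Gamma(p)^*$. The induction hypotheses,
  on the length of $p$ and on the type, give $u\le p$. The first letter of
  $b/p$, if any, lies in $A(p)$, so it cannot occur in $v$. Hence $uv\le p$. The
  statements follow from this and from $b\le p\,(b/p)$.
\end{proof}

A \emph{rule} over $E$ is a pair $K\Rightarrow C$, where the \emph{premise} $K$
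is an upward-closed set given by an NFA, and $C\subseteq E$. A set $P$
\emph{satisfies} the rule if it is disjoint from $K$ or meets $C$. Given
$S\subseteq E$, the rule \emph{catches} a component $Q$ of $\Av(S)$ if $Q$ meets
$K$ and $C\subseteq S$.

\begin{lemma}\label{lem:rules}
  For every word type $X$ there is a $\delta_X\in(0,1/2]$ with the following
  property. From a finite $E\subseteq X$ and a non-empty family $(P_i)_{i\in I}$
  of ideals, one can compute in polynomial time an element $z$ and rules
  $K\Rightarrow C$ over $E$, with $|C|=O(1)$, such that:
  \begin{itemize}
  \item each rule is satisfied by at least $\delta_X|I|$ of the $P_i$;
  \item for every $S\subseteq E$, every component of $\Av(S)$ other than
    $\Sat_E(z)$ is caught by some rule.
  \end{itemize}
\end{lemma}

The main difficulty in the proof is to vote for the next letter of a word, as
there are infinitely many candidates and a letter can be read in many atoms. We
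treat this step separately.

\begin{lemma}[the next letter]\label{lem:step}
  Assume Lemma~\ref{lem:rules} for $X$, and put $\delta=\delta_X/5$. Let $E$ be
  a finite set of words over a finite set $F\subseteq X$. Suppose that the set
  $A$ of their first letters is non-empty, and put $\Gamma=\Av(A)$. Let
  $(R_i)_{i\in I}$ be a non-empty family of $*$-products or empty sets. One can
  compute in polynomial time a letter $T\in\up A$ and rules over $E$, with
  $|C|=O(1)$, such that:
  \begin{itemize}
  \item each rule is satisfied by at least $\delta|I|$ of the $R_i$;
  \item for every $S\subseteq E$, every uncaught component $Q$ of $\Av(S)$ is
    $\Gamma^*$ or has the form $\Gamma^*\Sat_F(T)^?\,Q'$ for an ideal $Q'$.
  \end{itemize}
\end{lemma}

\begin{proof}
  We describe the rules and, at the same time, analyse an uncaught component
  $Q\ne\Gamma^*$ of $\Av(S)$. The rules and $T$ will not depend on $S$ or $Q$.
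  We often use \emph{maximality}: an ideal that contains $Q$ and avoids $S$ is
  equal to $Q$. Since $\Sat_F(T)$ and $\down T$ contain the same letters of $F$,
  maximality shows that it is also enough to obtain the form
  $\Gamma^*(\down T)^?Q'$. For upward-closed sets $K\subseteq X$ and
  $W\subseteq X^*$ and a word $w$, write
  \[ [K,W,w]=X^*\cdot\{xu\mid x\in K,\ u\in W,\ w\le xu\}. \]
  This set is upward-closed, and has an NFA of polynomial size.

  \smallskip\noindent\emph{Openings.}
  No word of $E$ starts with a letter of $\Gamma$. So prefixing an ideal by
  $\Gamma^*$ does not affect whether it avoids $S$, and $Q=\Gamma^*Q$. An
  \emph{opening at} $a\in A$ is a factorization $Q=\Gamma^*J^?Q_1$, where $J$
  and $Q_1$ are ideals and $a\in J$. An opening exists. Indeed, the first atom
  $\alpha$ of $Q$ that is not contained in $\Gamma^*$ contains some $a\in A$,
  and if $\alpha$ is a loop then $\alpha=(\down a)^?\alpha$.

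  \smallskip\noindent\emph{Step 1: comparing first occurrences.}
  For $a\in A$, let $\mathrm{pos}_i(a)$ be the position of the first atom of
  $R_i$ that contains $a$, or $\infty$ if there is none. Two letters
  $a,a'\in A$, possibly equal, are \emph{tied} in $R_i$ if they first occur in
  the same optional atom. Say that $a'$ \emph{precedes} $a$ in $R_i$ if
  $\mathrm{pos}_i(a')\le\mathrm{pos}_i(a)$ and they are not tied. In that case,
  $x\ge a$ and $xu\in R_i$ imply $a'xu\in R_i$. Write $a'\to a$ if $a'$ precedes
  $a$ in at least $\delta|I|$ of the $R_i$. These $R_i$ satisfy the rules
  \begin{equation}\label{rule:1}
    [\up a,X^*,w]\Rightarrow\{fw\}
    \qquad(a'\to a,\ fw\in E,\ f\text{ a letter with }f\le a').
  \end{equation}
  Suppose that $a'\to a$ and that $\Gamma^*J^?Q_1$ is an opening at $a$. A word
  of $S$ in $(\down a')^?J^?Q_1$ would have the form $fw$, with $f\le a'$ and
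  $w\in J^?Q_1$. As $J$ is directed, $Q$ would then meet $[\up a,X^*,w]$ and be
  caught. By maximality, $Q=\Gamma^*(\down a')^?J^?Q_1$, which is an opening at
  $a'$.

  Choose $a_0$ in a strongly connected component of $(A,\to)$ that has no
  incoming edge. Let $A_0$ be the set of letters tied with $a_0$ in at least
  $(1-2\delta)|I|$ of the $R_i$. If $a\notin A_0$, then $a_0\to a$ or
  $a\to a_0$, and in both cases there is a non-empty path from $a_0$ to $a$.
  Following this path backwards turns an opening at $a$ into one of the form
  $\Gamma^*(\down a_0)^?Q'$. If $A_0$ is empty, we are thus done with $T=a_0$.
  Otherwise $a_0\in A_0$, and it follows that $Q$ has an opening at some
  $a\in A_0$. Fix this $a$.

  \smallskip\noindent\emph{Step 2: voting inside the letter.}
  Let $I'$ be the set of indices $i$ for which $a_0$ first occurs in an optional
  atom, say $J_i^?$. Then $|I'|\ge(1-2\delta)|I|$. Lemma~\ref{lem:rules},
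  applied to $F$ and $(J_i)_{i\in I'}$, gives a letter $z$ and some \emph{inner}
  rules. If $z$ lies in fewer than half of the $J_i$, add the inner rule
  $\up z\Rightarrow\emptyset$. Put $T=z$ if $z$ lies in at least half of the
  $J_i$ and $z\in\up A$, and put $T=a_0$ otherwise. In both cases $T\in\up A$,
  and $T$ lies in at least half of the $J_i$.

  For every inner rule $K\Rightarrow\{f_1,\dots,f_r\}$, every $a'\in A_0$, and
  all words $f_1v_1,\dots,f_rv_r$ and $fw$ of $E$ with $f\le a'$, add the rule
  \begin{equation}\label{rule:2}
    [K\cap\up a',\ \up v_1\cap\dots\cap\up v_r,\ w]
    \Rightarrow\{fw,f_1v_1,\dots,f_rv_r\}.
  \end{equation}
  We check that $R_i$ satisfies it whenever $a'$ is tied with $a_0$ in $R_i$ and
  $J_i$ satisfies the inner rule. Let $xu\in R_i$ be as in the premise. The
  letter $x$ is read in the atom $J_i^?$ or in a later one. If it is read later,
  then $a'xu\in R_i$, so $fw\in R_i$. If it is read in $J_i^?$, then $J_i$ meets
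  $K$ and so contains some $f_j$. Then $f_ju\in R_i$, so $f_jv_j\in R_i$.

  For every $a'\in A_0$ and every $fw\in E$ with $f\le T$, also add the rule
  \begin{equation}\label{rule:3}
    \up(a'w)\Rightarrow\{fw\}.
  \end{equation}
  It is satisfied by $R_i$ whenever $a'$ is tied with $a_0$ in $R_i$ and
  $T\in J_i$. Indeed, if $a'w\in R_i$ then $w$ is read after the atom $J_i^?$,
  so $Tw\in R_i$. Each of the rules \eqref{rule:2} and \eqref{rule:3} is thus
  satisfied by at least $\delta_X|I'|-2\delta|I|\ge\delta|I|$ of the $R_i$.

  \smallskip\noindent\emph{Step 3: conclusion.}
  Call an opening $\Gamma^*J^?Q_1$ at $a$ \emph{blocked} if $(\down a)^?J^?Q_1$
  meets $S$. This means that $S$ contains a word $fw$ with $f\le a$ and
  $w\in J^?Q_1$.

  Suppose that some opening at $a$ is blocked. Let $S_1\subseteq F$ be the set
  of letters $f'$ such that $f'v\in S$ for some $v\in Q_1$. An ideal
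  $\Gamma^*(J')^?Q_1$ avoids $S$ exactly when $J'$ avoids $S_1$. By maximality
  we may therefore enlarge $J$ to a component of $\Av(S_1)$, and the opening
  stays blocked. If an inner rule $K\Rightarrow\{f_1,\dots,f_r\}$ caught $J$, we
  could choose $v_j\in Q_1$ with $f_jv_j\in S$. As $J$ and $Q_1$ are directed,
  rule \eqref{rule:2} with $a'=a$ would then catch $Q$. Hence $J=\Sat_F(z)$, and
  the rule $\up z\Rightarrow\emptyset$ was not added. Moreover $a\in F\cap J$,
  so $a\le z$. Therefore $T=z$ and $Q=\Gamma^*\Sat_F(T)^?Q_1$.

  Suppose now that no opening at $a$ is blocked. By maximality, every opening
  $\Gamma^*J^?Q_1$ at $a$ gives another one, $\Gamma^*(\down a)^?J^?Q_1$.
  Iterating, we get $Q=\Gamma^*Q_2$ with $Q_2=(\down a)^*J^?Q_1$. A word of $S$
  in $(\down T)^?Q_2$ would have the form $fw$, with $f\le T$ and $w\in Q_2$.
  Then $aw\in Q$, and rule \eqref{rule:3} would catch $Q$. By maximality,
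  $Q=\Gamma^*(\down T)^?Q_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
  We use induction on the type. In a finite order $\Sigma$, let $\down z$ be the
  most frequent $P_i$. Take the rules $\up x\Rightarrow\emptyset$ for
  $x\not\le z$, and $\Sigma\Rightarrow\{e\}$ for $e\in E\cap\down z$. If a
  component is strictly contained in $\down z$, then $\down z$ meets $S$, so the
  component is caught. In a sum, use induction in a summand that contains half
  of the family, and add the rule $X'\Rightarrow\emptyset$ for the other summand
  $X'$.

  In a product, use induction in both coordinates. Turn a rule
  $K\Rightarrow\{f_1,\dots,f_r\}$ for the first coordinate into the rules
  \[ K\times(\up v_1\cap\dots\cap\up v_r)\Rightarrow
    \{(f_1,v_1),\dots,(f_r,v_r)\}, \]
  for all choices of pairs $(f_j,v_j)\in E$, and proceed symmetrically for the
  second. An ideal satisfies these rules as soon as its first factor satisfies
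  the original one. If $Q_1\times Q_2$ is a component of $\Av(S)$, then $Q_1$ is
  a component of $\Av(S_1)$, where
  $S_1=\{f\mid(f,v)\in S\text{ for some }v\in Q_2\}$. If $Q_1$ is caught then so
  is $Q_1\times Q_2$, because $Q_2$ is directed.

  In $X^*$, we build words $p_0=\eps,p_1,\dots$ as follows. While $A(p_t)$ is
  non-empty, apply Lemma~\ref{lem:step} to $E/p_t$, to the set $F$ in the
  definition of $\Sat_E$, and to $R_i=p_t^{-1}P_i$. Put $p_{t+1}=p_tT$. As
  $T\in\up A(p_t)$, the total length of the $b/p_t$ for $b\in E$ decreases, so
  there are linearly many rounds. Turn each rule
  $K\Rightarrow\{e_1,\dots,e_r\}$ of round $t$ into the rules
  $(\up p_t)K\Rightarrow\{b_1,\dots,b_r\}$, for all $b_j\in E$ with
  $b_j/p_t=e_j$. If $R_i$ satisfies the former, then $P_i$ satisfies the latter.

  We show that every uncaught component $Q$ of $\Av(S)$ is some $\Sat_E(p_t)$.
  Suppose that $Q=\Sat_E(p_t)Q'$ for a component $Q'$ of $\Av(S/p_t)$. By
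  Lemma~\ref{lem:sat} and maximality, this holds for $t=0$ with $Q'=Q$. If
  $A(p_t)$ is empty, then $\Sat_E(p_t)$ ends with $X^*$ and is equal to $Q$.
  Otherwise, $Q'$ is not caught in round $t$, as $Q$ would be caught too. If
  $Q'=\Gamma(p_t)^*$, then again $Q=\Sat_E(p_t)$. If not, then
  $Q=\Sat_E(p_t)\Sat_F(T)^?Q''$. Since $p_{t+1}Q''\subseteq Q$, the ideal $Q''$
  lies in a component $Q'''$ of $\Av(S/p_{t+1})$. Lemma~\ref{lem:sat} and
  maximality give $Q=\Sat_E(p_{t+1})Q'''$, and we continue with $t+1$.

  Finally, let $z=p_s$ be the last of these words that lies in at least half of
  the $P_i$. Add the rules $\up p_t\Rightarrow\emptyset$ for $t>s$, and
  $X^*\Rightarrow\{b\}$ for $b\in E\cap\down z$. Each is satisfied by at least
  half of the $P_i$. The former catch $Q=\Sat_E(p_t)$ when $t>s$. When $t<s$ and
  $Q\ne\Sat_E(z)$, the ideal $\Sat_E(z)$ strictly contains $Q$. It therefore
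  contains some $b\in S$. Then $b\le z$, and one of the latter rules catches
  $Q$.
\end{proof}

Two small lemmas are needed to handle the outcome $\Sat_E(z)$ of the vote.

\begin{lemma}\label{lem:small}
  The minimal elements of $X\setminus\bigcup\cP$ have size polynomial in the
  size of $\cP$. Hence, given an ideal not contained in $\bigcup\cP$, one can
  compute an element of it outside $\bigcup\cP$ in polynomial time.
\end{lemma}

\begin{proof}
  Let $x$ be such a minimal element, and let $y$ be a coordinate or a letter of
  $x$. Consider the ideals that occur at the corresponding level of $\cP$. Then
  $y$ is minimal outside the union of those that do not contain it, since
  otherwise we could lower $y$ without changing its membership in any of them.
  So $y$ has polynomial size by induction. If $x$ is a word, reading each of its
  letters changes one of the quotients $p^{-1}P$ with $P\in\cP$, since otherwise
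  the letter could be deleted. So $x$ has linearly many letters. The second
  statement follows from Lemma~\ref{lem:generic}.
\end{proof}

The loops $\Gamma(p)$ of $\Sat_E(z)$ may have exponentially many components. Let
$\Sat^\circ_E(z)$ be defined by the same induction, with $\down(\Gamma(p)\cap F)$
in place of $\Gamma(p)$. It is computable in polynomial time, and
$z\in\Sat^\circ_E(z)\subseteq\Sat_E(z)$. We also define \emph{$E$-closed}
expressions by that induction. In a finite order every ideal is closed. In sums
and products, the condition passes to the summand or to both factors. A
$*$-product is $E$-closed if $J$ is $F$-closed for each of its atoms $J^?$, and
$\Gamma=\Av(F\setminus\Gamma)$ for each of its loops $\Gamma^*$.

\begin{lemma}\label{lem:closed}
  If $P$ is $E$-closed and contains $\Sat^\circ_E(z)$, then it contains
  $\Sat_E(z)$.
\end{lemma}

\begin{proof}
  Only words need an argument. Corresponding atoms of $\Sat^\circ_E(z)$ and
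  $\Sat_E(z)$ contain the same letters of $F$. As $F$ contains the minimal
  letters, corresponding loops are omitted at the same time. Take an inclusion
  map from $\Sat^\circ_E(z)$ to $P$. If an atom is sent to a loop $\Gamma^*$,
  then the corresponding atom of $\Sat_E(z)$ has no letter in $F\setminus\Gamma$,
  so its letter set lies in $\Gamma$. If it is sent to an optional atom, use
  induction. The same map thus shows that $\Sat_E(z)\subseteq P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
  We use induction on the type. By Theorem~\ref{thm:sep} and
  Proposition~\ref{prop:one}, we may assume that $H$ is the characteristic
  function of $\up B$. Keep only the maximal members of $\cP$, and reduce them.

  First we check that each $P\in\cP$ is $B$-closed. Each condition
  $\Gamma=\Av(F\setminus\Gamma)$ is an instance of dualization of size $O(N)$
  over a smaller type. If it has a witness $x$, replace $\Gamma$ by
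  $\Gamma\cup\down x$ in $P$. This adds no letter of $F$ to the loop, so the new
  ideal still avoids $B$. It is strictly larger than $P$ because $P$ is reduced,
  so it is contained in no member of $\cP$. Lemma~\ref{lem:small} then gives a
  witness for $(B,\cP)$.

  Now suppose that all members of $\cP$ are $B$-closed. Build a search tree
  whose nodes carry subfamilies of $\cP$, with all of $\cP$ at the root. At a
  node with a non-empty family, apply Lemma~\ref{lem:rules} with $E=B$. If
  $z\notin\up B$ and $\Sat^\circ_B(z)\not\subseteq\bigcup\cP$, then
  Lemma~\ref{lem:small} gives a witness. Otherwise create one child for each
  rule, carrying the members that meet its premise. Since no member meets $B$,
  those that satisfy the rule are dropped. The tree therefore has depth
  $O(\log N)$. At a leaf, use Lemma~\ref{lem:zero} to look for an element $x$
  with $H(x)=0$ in all the premises on the branch. Such an $x$ is a witness.

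  Conversely, suppose that a witness exists. Then some component $Q$ of $\Av(B)$
  is not contained in $\bigcup\cP$. Follow rules that catch $Q$. If we get stuck
  at an inner node, then $Q=\Sat_B(z)$, and by Lemma~\ref{lem:closed} that node
  finds a witness. Otherwise we reach a leaf. The directed set $Q$ meets each of
  the upward-closed premises on the branch, hence it meets their intersection,
  and the leaf finds a witness. This search takes time $N^{O(\log N)}$.
\end{proof}

\section{The Valk-Jantzen lemma for word types}\label{sec:learner}

To pass from dualization to learning we follow the joint generation scheme of
\cite{BI95,GK99}. The additional difficulty is that components are infinite
objects, which must be reached from a single element in polynomially many steps.

\begin{theorem}\label{thm:learn}
  For every word type, the whole border of $U$ can be computed with $N^{O(1)}$
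  queries and in time $N^{O(\log^2N)}$. For vector types the time is $N^{O(1)}$.
\end{theorem}

\begin{proof}
  Let $D$ be the complement of $U$. We prove at the same time that an element
  $x\in D$ can be \emph{grown} into a component of $D$ that contains it, within
  the same bounds in terms of $N+|x|$. The induction is on the nesting depth of
  $^*$, and then on the size of the type.

  \smallskip\noindent\emph{Learning from growing.}
  Maintain a set $B$ of minimal elements of $U$ and a set $\cP$ of components of
  $D$ in reduced form, both initially empty. Solve dualization for $(B,\cP)$. If
  there is no witness, the border is complete. Otherwise, without using the
  oracle, lower the witness to a minimal element $x$ of $X\setminus\bigcup\cP$.
  This is still a witness, and it has polynomial size by Lemma~\ref{lem:small}.
  If $x\in U$, Lemma~\ref{lem:min} gives a new member of $B$. If $x\in D$,
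  growing it gives a new member of $\cP$. There are at most $N+1$ rounds. A
  vector type has only polynomially many elements of polynomial size, so there
  dualization can be solved by exhaustive search.

  \smallskip\noindent\emph{Growing pairs.}
  Finite orders and sums are immediate. For a pair $(x_1,x_2)$, grow $x_1$ into
  a component $Q_1$ of $\{y\mid(y,x_2)\in D\}$. Then grow $x_2$ into a component
  $Q_2$ of $\{y\mid Q_1\times\{y\}\subseteq D\}$. The result $Q_1\times Q_2$ is
  a component of $D$. The oracle for $U$ provides oracles for these two sets,
  and their borders consist of coordinates of members of the border of $U$.

  \smallskip\noindent\emph{Growing words.}
  Let $x\in X^*$. Let $\cJ$ consist of the ideals of $X$ that occur in the atoms
  of the components of $D$, and the ideals $\down y$ for the letters $y$ of $x$.
  This set is only used in the analysis. We maintain a $*$-product
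  $P\subseteq D$ built from members of $\cJ$, initially $\down x$.

  To \emph{fold} $P$ is to replace one optional atom, or two adjacent atoms, by
  the loop over the union of their letter sets. We fold as long as the result
  stays in $D$, and then call $P$ \emph{tight}. An inclusion map from a tight
  $P$ to a $*$-product contained in $D$ is injective and sends optional atoms to
  optional atoms, since otherwise a fold would be possible. In particular, $P$
  has at most $N$ atoms, and the only inclusion map from $P$ to itself is the
  identity.

  A \emph{cut} of $P$ is a pair $(L,R)$ made of a prefix and a suffix of $P$,
  obtained in one of three ways: by removing an optional atom, by splitting a
  loop $\Gamma^*$ into $\Gamma^*\cdot\Gamma^*$, or by splitting $P$ between two
  atoms or at an end. We claim that if $P$ is tight and is not a component, then
  $P\subsetneq LMR\subseteq D$ for some cut and some product $M$ of one or two
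  optional atoms. Take an inclusion map from $P$ to a component $P'$.
  \begin{itemize}
  \item If an optional atom is sent to a larger atom, remove it and let $M$ be
    its image.
  \item If a loop $\Gamma^*$ is sent to a larger loop, split it and let
    $M=(\down y)^?$ for a letter $y\notin\Gamma$ of its image.
  \item Otherwise, $P'$ is obtained from $P$ by inserting atoms. For each place
    of insertion, let $\Gamma_l^*$ and $\Gamma_r^*$ be the neighbouring atoms of
    $P$, with $\Gamma_l$ or $\Gamma_r$ empty if that neighbour is absent or
    optional. As $P'\ne P$, at some place the inserted product contains a word
    outside $\Gamma_l^*\Gamma_r^*$. This word has a subword $w$ of length at
    most two outside $\Gamma_l^*\Gamma_r^*$: keep its first letter not in
    $\Gamma_l$, and a letter not in $\Gamma_r$ at or after that one. Cut at that
    place, and let $M=\down w$.
  \end{itemize}
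  In each case $P\subseteq LMR\subseteq P'$. An inclusion map from $LMR$ to $P$
  would restrict to the identity on $P$, for either copy of a split loop. It
  would thus put $M$ inside the removed atom, inside $\Gamma^*$, or inside
  $\Gamma_l^*\Gamma_r^*$, respectively. This is impossible, and the claim
  follows.

  To find such an $M$, consider for each cut the downward-closed sets
  \[ D_1=\{y\in X\mid LyR\subseteq D\},\qquad
    D_2=\{(y,y')\in X\times X\mid Lyy'R\subseteq D\}. \]
  The oracle for $U$ provides oracles for them. By Lemma~\ref{lem:incl}, $D_1$
  is a union of members of $\cJ$, and $D_2$ is a union of products of two
  members of $\cJ$. The minimal elements of their complements are made of
  letters of the basis of $U$ and of minimal elements of $X$. Both borders thus
  have polynomial size, and we learn them by induction. By the claim, unless $P$
  is a component, some component of some $D_1$ or $D_2$ yields an $M$ with
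  $P\subsetneq LMR$. We then replace $P$ by $LMR$, fold, and repeat.

  It remains to bound the number of rounds. Let the weight of an atom be the
  number of members of $\cJ$ contained in its letter set. The inclusion map from
  one tight product to the next is injective and preserves the kind of each
  atom. Either it misses an atom or some letter set grows, so the total weight
  increases. There are hence at most $N|\cJ|$ rounds.
\end{proof}

\section{Lower bounds for trees and words}\label{sec:lower}

In a word, the quotient of an ideal by a prefix is again an ideal or is empty.
In a tree, an embedding may continue into either branch, and we now show that
this choice makes dualization hard. As in \cite{BK17,BCKKP25}, the reduction
builds a set with polynomially many predictable solutions, which has a further
solution exactly when a formula is satisfiable.

Consider binary trees, built from a leaf $c$ and a binary symbol $f$. Put
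$\sL t=f(t,c)$ and $\sR t=f(c,t)$. A \emph{step} replaces a subtree $t$ by
$\sL t$ or $\sR t$. We have $s\le t$ exactly when $t$ is obtained from $s$ by a
sequence of steps. The \emph{left height}, defined by $\ell(c)=0$ and
$\ell(f(s,t))=\max(1+\ell(s),\ell(t))$, is monotone.

Let $\alpha=f(\sL c,\sL c)$ and $\beta=\sR\sL^2c$. Fix $m\ge1$, put $h=m+2$, and
define
\[ p=\sL^hc,\qquad y=\sL^m\alpha,\qquad y'=\sL^m\beta,\qquad
  t_j=\sL^{j-1}f(\sL^{m-j}\alpha,\ \sL^{m-j+1}\beta)\quad(1\le j\le m). \]
All these trees have left height $h$. The trees $y$ and $y'$ are distinct, and
each is one step above $p$. Every $t_j$ is above both of them: it is a path that
forks at its $j$-th node into a branch for $y$ and a branch for $y'$. The trees
below $\sL^ks$ are the $\sL^is'$ with $i\le k$ and $s'\le s$, so only $O(m^3)$
trees lie below $t_j$.

\begin{lemma}\label{lem:fork}
  If $p\le x$, $x\le t_j$ and $x\le t_k$ with $j<k$, then $x\in\{p,y,y'\}$.
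\end{lemma}

\begin{proof}
  If $s\le\sL t$ and $\ell(s)=\ell(\sL t)$, then $s$ embeds root to root. So
  $s=\sL s'$, with $s'\le t$ and $\ell(s')=\ell(t)$. As $\ell(x)=h$, applying
  this to $t_j$ gives $x=\sL^{j-1}x'$ with
  $x'\le f(\sL^{m-j}\alpha,\sL^{m-j+1}\beta)$. Applying it to $t_k$ shows that
  $x'$ has the form $\sL x''$. If $x'$ embeds in the right branch, then
  $x\le y'$. Otherwise $x''\le\sL^{m-j}\alpha$, and $x\le y$.
\end{proof}

Write $\langle x_1,\dots,x_n\rangle=f(x_1,f(x_2,\dots f(x_n,c)\dots))$ for the
\emph{tuple} with \emph{blocks} $x_i$, and let
$\hat p=\langle p,\dots,p\rangle$ have $n$ blocks.

\begin{lemma}\label{lem:tuple}
  If $\hat p\le x\le\langle w_1,\dots,w_n\rangle$ and $\ell(w_i)\le h$ for all
  $i$, then $x=\langle x_1,\dots,x_n\rangle$ with $p\le x_i\le w_i$.
\end{lemma}

\begin{proof}
  Let $\nu(t)$ be the number of nodes of $t$ whose left subtree has left height
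  at least $h$. This function is monotone, $\nu(w_i)=0$, and $\nu(\hat p)=n$. We
  show by induction on $n$ that $x\le\langle w_1,\dots,w_n\rangle$ and
  $\nu(x)\ge n$ imply $x=\langle x_1,\dots,x_n\rangle$ with $x_i\le w_i$. This
  is clear for $n=0$. For $n>0$, the value of $\nu$ prevents $x$ from embedding
  in $w_1$ or in $\langle w_2,\dots,w_n\rangle$. So $x=f(x_1,x')$ with
  $x_1\le w_1$, $x'\le\langle w_2,\dots,w_n\rangle$ and $\nu(x')\ge n-1$, as
  required. Applying the same statement to $\hat p\le x$ gives $p\le x_i$.
\end{proof}

Let $\Phi$ be a CNF formula with variables $1,\dots,n$ and clauses
$C_1,\dots,C_m$, none of which contains a variable twice. Read $y$ as true, $y'$
as false and $p$ as undefined. The tuples with blocks in $\{p,y,y'\}$ are then
the \emph{partial assignments}. Let $a_j$ be the tuple whose $i$-th block is the
value that falsifies the literal of variable $i$ in $C_j$, and is $t_j$ if this
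variable does not occur in $C_j$. Define
\[ U_\Phi=\up\hat p\setminus\down\{a_1,\dots,a_m\}. \]
By Lemma~\ref{lem:tuple}, a partial assignment lies in $U_\Phi$ exactly when it
makes a literal true in every clause.

\begin{theorem}\label{thm:trees}
  The complement of $U_\Phi$ is a union of $m+1$ ideals computable in polynomial
  time. The set $B_\Phi$ of those minimal elements of $U_\Phi$ that are not
  partial assignments is also computable in polynomial time, and it is the whole
  basis if and only if $\Phi$ is unsatisfiable. In particular, dualization over
  binary trees is NP-hard.
\end{theorem}

\begin{proof}
  The complement is $\Av(\hat p)\cup\down a_1\cup\dots\cup\down a_m$. For
  $t=f(t',t'')$, the set $\Av(t)$ is generated by the productions
  \[ \Av(t)\to c\mid f(\Av(t'),\Av(t))\mid f(\Av(t),\Av(t'')), \]
  where those that involve $\Av(c)=\emptyset$ are omitted. Its elements are
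  obtained by applying a sequence of contexts to $c$, and concatenating two such
  sequences gives a common upper bound. So $\Av(\hat p)$ is an ideal of
  polynomial size.

  Let $x$ be minimal in $U_\Phi$. Since $\hat p\le a_1$, the tree $x$ is one
  step above some $x^-\ge\hat p$. By minimality, $x^-$ is below some $a_j$. So
  $x^-$ is a tuple with blocks between $p$ and $t_j$.

  Suppose first that the step is not inside a block. The same step applied to
  $\hat p$ gives a tree $p^+\le x$. Either $p^+$ has left height $h+2$, whereas
  the $a_k$ have left height $h+1$, or it is a tuple with $n+1$ blocks. In both
  cases it is below no $a_k$, by Lemma~\ref{lem:tuple} in the second. Hence
  $x=p^+$.

  Otherwise $x$ is a tuple with blocks $x_i\ge p$. By Lemma~\ref{lem:tuple},
  such tuples are compared with the $a_k$ block by block. Suppose that some
  $x_i\notin\{p,y,y'\}$. By Lemma~\ref{lem:fork}, $x_i$ is below the $i$-th
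  block of $a_k$ for at most one $k$. For this $k$, some block $x_{i'}$ is not
  below the $i'$-th block of $a_k$. Resetting all blocks other than $x_i$ and
  $x_{i'}$ to $p$ keeps $x$ in $U_\Phi$, so these blocks are already equal to
  $p$.

  Thus every element of $B_\Phi$ is one step above a tuple in which at most two
  blocks differ from $p$, and these lie below some $t_j$. There are polynomially
  many such trees, and we can test each for minimality in polynomial time.

  If $\Phi$ is unsatisfiable, then $U_\Phi$ contains no partial assignment and
  $B_\Phi$ is its basis. Otherwise it contains one, and by
  Lemma~\ref{lem:tuple} the elements of $U_\Phi$ below it are partial
  assignments as well.
\end{proof}

For words, we rely on the following recent result.

\begin{theorem}[Kobayashi, Kurita and Wasa \cite{KKW26}]\label{thm:kkw}
  Under ETH, the minimal transversals of a hypergraph cannot be listed in time
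  polynomial in the total size of the input and the output.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The upper bounds are Theorems~\ref{thm:queries} and~\ref{thm:learn}.

  We first explain how to carry an instance into a larger type. Let $X'$ be a
  subterm of $X$ that is not inside a $\mathcal T$, and fix a downward-closed
  $Y\subseteq X'$. By composing injections into sums, pairings with minimal
  elements, and formation of one-letter words, we get an order embedding
  $\iota\colon Y\to X$. The set $O=\down\iota(Y)\setminus\iota(Y)$ is finite and
  downward-closed. For $U'$ upward-closed in $Y$, let $U$ be the complement of
  $O\cup\iota(Y\setminus U')$. Its basis is the image of the basis of $U'$, with
  boundedly many additional elements. Its complement is the union of $O$ and the
  ideals $\down\iota(P)$, for the components $P$ of $Y\setminus U'$.

  \smallskip\noindent\emph{Trees.}
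  Let $X'$ be an outermost subterm of the form $\mathcal T(\cdots)$. Choose a
  minimal leaf label $c$, and a minimal label $f$ of some arity $k\ge2$. The
  trees generated from $c$ by $(s,t)\mapsto f(s,t,c,\dots,c)$ form a
  downward-closed copy $Y$ of the binary trees. Take $U'=U_\Phi$.

  The oracle can be simulated in polynomial time. Convert a query $P$ to a tree
  automaton. If $P$ is not contained in the fixed regular set $\down\iota(Y)$,
  it meets $U$. If it is contained in this set and does not contain
  $\iota(\hat p)$, it does not meet $U$. In the remaining case, $P$ is disjoint
  from $U$ exactly when it lies in some $\down\iota(a_j)$. This holds when $P$
  has no element of size larger than $\iota(a_j)$ and its element of largest
  size, which is then its maximum, is below $\iota(a_j)$. Both conditions can be
  checked by dynamic programming.

  Suppose that a learner runs in time $\tau(N)$. If $\Phi$ is unsatisfiable,
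  Theorem~\ref{thm:trees} bounds $N$ by some $N_0$ polynomial in the size of
  $\Phi$. Run the learner for $\tau(N_0)$ steps. Then $\Phi$ is unsatisfiable if
  and only if the learner halts and outputs no image of a partial assignment.
  This decides satisfiability in time $(N_0\,\tau(N_0))^{O(1)}$, and item~3
  follows.

  \smallskip\noindent\emph{Words.}
  A word type that is not a vector type has a subterm $Z^*$ with $|Z|\ge2$. Let
  $a$ be minimal in $Z$, let $b$ be minimal in $Z\setminus\{a\}$, and take
  $Y=\{a,b\}^*$. Consider a hypergraph on $\{1,\dots,n\}$, with $n\ge2$. To each
  edge $e$, associate the ideal
  $\beta_1(\down b)^?\beta_2\cdots(\down b)^?\beta_n$, where $\beta_i$ is $a^*$
  for $i\notin e$ and is omitted for $i\in e$. Add the ideal of the words with
  fewer than $n-1$ letters $b$, and let $U'$ be the complement of the union of
  these ideals. Apart possibly from $b^n$, the basis of $U'$ consists of the
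  words $a^{x_1}b\cdots ba^{x_n}$ where $x$ is the characteristic vector of a
  minimal transversal. The oracle can be simulated by Lemma~\ref{lem:incl}. A
  polynomial-time learner would therefore contradict Theorem~\ref{thm:kkw}.
\end{proof}

\begin{remark}
  The lower bound for trees does not depend on our choice of grammars. The
  ideals in Theorem~\ref{thm:trees} also have regular tree expressions
  \cite{GS16} of polynomial size, and the simulation accepts queries in any
  format that converts to tree automata in polynomial time.
\end{remark}

\section{Conclusion and further work}

For the types considered here, the oracle of the generalized Valk-Jantzen lemma
always gives away the answer in polynomially many queries. The time needed to
find those queries depends only on the constructors involved. Active learning of
automata does extend to words over infinite alphabets, and with weighted
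automata it is optimal on every instance up to a quasi-polynomial. For trees no
method achieves this, unless NP has quasi-polynomial algorithms.

Several questions remain.
\begin{itemize}
\item The exponent for words: only Proposition~\ref{prop:one} needs more than
  $N^{O(\log N)}$ time. Can word types match the bounds known for the Boolean
  cube?
\item The dependence on the type: we made no attempt to control it, and the
  constants in our exponents grow quickly with the depth of nesting.
\item Other constructors: finite multisets and finite sets also have effective
  ideals \cite{GHKKS20}. Our use of small NFAs does not carry over to them
  directly, and their place in the classification is open.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AUY83} A.~V. Aho, J.~D. Ullman, and M.~Yannakakis.
On notions of information transfer in VLSI circuits.
In \emph{STOC 1983}, pages 133--139.

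\bibitem{A87} D.~Angluin.
Learning regular sets from queries and counterexamples.
\emph{Information and Computation}, 75(2):87--106, 1987.

\bibitem{A25} Q.~Aristote.
Active learning of upward-closed sets of words.
In \emph{CALCO 2025}, LIPIcs 342, article 16. arXiv:2504.21429.

\bibitem{BK17} M.~A. Babin and S.~O. Kuznetsov.
Dualization in lattices given by ordered sets of irreducibles.
\emph{Theoretical Computer Science}, 658:316--326, 2017.

\bibitem{BBBKV00} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and
S.~Varricchio.
Learning functions represented as multiplicity automata.
\emph{Journal of the ACM}, 47(3):506--530, 2000.

\bibitem{BI95} J.~C. Bioch and T.~Ibaraki.
Complexity of identification and dualization of positive Boolean functions.
\emph{Information and Computation}, 123(1):50--63, 1995.

\bibitem{BEGKM02} E.~Boros, K.~Elbassioni, V.~Gurvich, L.~Khachiyan, and
K.~Makino.
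Dual-bounded generating problems: all minimal integer solutions for a monotone
system of linear inequalities.
\emph{SIAM Journal on Computing}, 31(5):1624--1643, 2002.

\bibitem{BM09} E.~Boros and K.~Makino.
A fast and simple parallel algorithm for the monotone duality problem.
In \emph{ICALP 2009}.

\bibitem{BCKKP25} G.~Buzzega, A.~Conte, Y.~Kobayashi, K.~Kurita, and G.~Punzi.
The complexity of maximal common subsequence enumeration.
\emph{Proceedings of the ACM on Management of Data}, 3(2), article 115, 2025.

\bibitem{DN20} O.~Defrain and L.~Nourine.
Dualization in lattices given by implicational bases.
\emph{Theoretical Computer Science}, 814:169--176, 2020.

\bibitem{E09} K.~Elbassioni.
Algorithms for dualization over products of partially ordered sets.
\emph{SIAM Journal on Discrete Mathematics}, 23(1):487--510, 2009.

\bibitem{E22} K.~Elbassioni.
On dualization over distributive lattices.
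\emph{Discrete Mathematics and Theoretical Computer Science}, 24(2), 2022.

\bibitem{FG20} A.~Finkel and J.~Goubault-Larrecq.
Forward analysis for WSTS, part I: completions.
\emph{Mathematical Structures in Computer Science}, 30(7):752--832, 2020.

\bibitem{FK96} M.~L. Fredman and L.~Khachiyan.
On the complexity of dualization of monotone disjunctive normal forms.
\emph{Journal of Algorithms}, 21(3):618--628, 1996.

\bibitem{G09} J.~Goubault-Larrecq.
On a generalization of a result by Valk and Jantzen.
Research Report LSV-09-09, ENS Cachan, 2009.

\bibitem{GHKKS20} J.~Goubault-Larrecq, S.~Halfon, P.~Karandikar,
K.~Narayan Kumar, and Ph.~Schnoebelen.
The ideal approach to computing closed subsets in well-quasi-orderings.
In \emph{Well-Quasi Orders in Computation, Logic, Language and Reasoning},
pages 55--105. Springer, 2020.

\bibitem{GS16} J.~Goubault-Larrecq and S.~Schmitz.
Deciding piecewise testable separability for regular tree languages.
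In \emph{ICALP 2016}.

\bibitem{GK99} V.~Gurvich and L.~Khachiyan.
On generating the irredundant conjunctive and disjunctive normal forms of
monotone Boolean functions.
\emph{Discrete Applied Mathematics}, 96--97:363--373, 1999.

\bibitem{HPRW96} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and
D.~Wilkins.
How many queries are needed to learn?
\emph{Journal of the ACM}, 43(5):840--862, 1996.

\bibitem{KKW26} Y.~Kobayashi, K.~Kurita, and K.~Wasa.
An ETH-based quasipolynomial lower bound for Dualization.
arXiv:2610.11473, 2026.

\bibitem{KKO26} K.~Komoto, K.~Kurita, and H.~Ono.
The complexity of maximal and closed frequent tree mining on bounded height
trees. arXiv:2602.03436, 2026.

\bibitem{MSZ26} S.~M. Mousawi, P.~San Pietro, and S.~Zilles.
Learning shuffle ideals with membership queries and contrastive examples.
arXiv:2609.32820, 2026.

\bibitem{VJ85} R.~Valk and M.~Jantzen.
The residue of vector sets with applications to decidability problems in Petri
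nets. \emph{Acta Informatica}, 21(6):643--674, 1985.

\end{thebibliography}

\end{document}
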